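\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}

\title{A Short Proof of Policy Sufficiency and Certificate Completeness\\
for MDPs under Distributional Reach-avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process (MDP) under a policy generates a sequence of probability distributions over its states. Distributional reach-avoidance asks that this sequence remain in a safe set until it enters a target set. Akshay, Chatterjee, Meggendorfer and \v{Z}ikeli\'c showed that distributionally memoryless policies suffice for this objective, and that such a policy is correct exactly when it has a certificate made of an invariant and a ranking function.

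We prove both statements in half a page, from a single shortest-path construction. The proof covers finite MDPs, arbitrary target and safe sets, and the unit, existential and universal problems. It uses two conventions, and we show that the statements fail under the literal original wording. A distributionally memoryless policy is a map from the current distribution to a decision rule, and the invariant must be safe only outside the target. For rational affine specifications, memoryless policies and affine certificates, we also reprove soundness, relative completeness and the PSPACE bound for deciding existence, using a version of their algorithm with one uniform elimination step.
\end{abstract}

\section{Introduction}

\noindent{\bf MDPs as distribution transformers.}
Markov decision processes (MDPs) model systems that combine control with chance. When an MDP describes a large population, such as a swarm of robots, one follows the fraction of the population in each state. These fractions form a distribution, which evolves deterministically once a policy is fixed. A \emph{distributional reach-avoidance} property requires the distribution to enter a target set $T$ and to lie in a safe set $H$ at all earlier times.

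\para{Certified policies.}
The theory of these properties in \cite{ACMZ24} rests on a main result with two parts.
\begin{compactenum}
\item \emph{Policy sufficiency} \cite[Theorem~1]{ACMZ24}. If any policy achieves the property, then so does one that consults only the current distribution and the current state.
\item \emph{Sound and complete certificates} \cite[Theorem~2]{ACMZ24}. A policy of this kind achieves the property if and only if an invariant and a ranking function prove that it does.
\end{compactenum}
Each part has a unit, an existential and a universal variant, according to how the initial distribution is quantified.

\para{Prior proofs and their difficulties.}
The proof of sufficiency in \cite[Appendix~A]{ACMZ24} starts from a winning policy and modifies it. The obstacle is that this policy may meet one distribution twice and act differently on the two visits. For one initial distribution, repetitions are excluded by splicing a fastest policy and deriving a contradiction. For a set of initial distributions, an inductive refinement removes the cycles from all sequences, and a further construction chooses among sequences that meet. The certificate theorem then has its own proof, consisting of four implications \cite[Appendix~B]{ACMZ24}.

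\para{Contributions.}
\begin{compactenum}
\item \emph{One construction for both parts.} At every distribution we take the first step of a shortest safe route to the target. If all decision rules are allowed, this proves sufficiency. If only those of a given policy are allowed, it proves completeness. We never modify a policy, so no splicing, cycle removal or distinctness argument is needed. The construction ignores the initial distribution, so the three variants have the same proof (Section~\ref{sec:cert}; the entire proof is Appendix~\ref{app:main}).
\item \emph{One elimination step for the algorithm.} For memoryless policies and affine certificates, we also reprove the guarantees of \cite[Theorem~3]{ACMZ24}, for a version of the algorithm that translates all quantified constraints in the same way (Section~\ref{sec:algo}). The main proof does not depend on this.
\end{compactenum}
Two definitions of \cite{ACMZ24} need small corrections for the theorems to hold. We state them in Section~\ref{sec:cert} and give counterexamples to the literal versions in Appendix~\ref{app:def}.

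\para{Related work.}
The ingredients of our proof are known, and our contribution is their arrangement. Ranking functions go back to Floyd \cite{Floyd67}. Following the first step of an optimal plan is Bellman's principle of optimality \cite{Bellman57}. Removing the history from a policy by conditioning on the current state is due to Derman and Strauch \cite{DS66}.

For distributional safety, \cite{AGV18} characterizes the winning set by a one-step condition, and \cite{ACMZ23} introduces the form of policy used here, together with a transition system on distributions. Gao et al.\ \cite{GAXJ24} treat reach-avoid problems through backward reachable sets of distributions, and our invariant is a set of this kind. The certificates are extended to $\omega$-regular specifications in \cite{ANZ25}, through a product with a B\"uchi automaton. That work quotes policy sufficiency without reproving it.

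The closest argument is that of \cite{ACMZ24} itself. It already uses the distance to the target, once to select successors along the sequences of a given policy and once as a ranking function. We minimize over all routes, which makes these two uses a single step. Most of the saving is in policy sufficiency; the certificate theorem then needs no construction of its own. Finally, we take the use of Motzkin's transposition theorem in template-based synthesis from Leike and Heizmann \cite{LH15}.

\section{Preliminaries}

We write $\Delta(Z)$ for the set of probability distributions on a finite set $Z$.

\para{Markov decision processes.}
An MDP $\M=(S,\Act,\delta)$ has a finite set $S$ of $n$ states and a finite non-empty set $\Act(s)$ of actions at each state $s$. Action $a$ leads from $s$ to $s'$ with probability $\delta(s,a,s')$. A \emph{policy} assigns to each finite path $s_0a_0\dots s_i$ an element of $\Delta(\Act(s_i))$. Together with an initial distribution $\mu_0$, it determines a probability measure $\Prb$ on infinite paths. We denote the random state and action at time $i$ by $\sigma_i$ and $\alpha_i$. A \emph{(decision) rule} $d$ assigns to each state $s$ a distribution $d(s)\in\Delta(\Act(s))$. A policy is \emph{memoryless} if it applies the same rule at all times.

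\para{MDPs as distribution transformers.}
The \emph{stream} of a policy from $\mu_0$ is the sequence of distributions $\mu_i(s)=\Prb[\sigma_i=s]$. One application of a rule $d$ turns a distribution $\mu$ into $\M^d(\mu)$, where
\begin{equation}\label{eq:step}
\M^d(\mu)(s')=\sum_{s\in S}\sum_{a\in\Act(s)}\mu(s)\,d(s)(a)\,\delta(s,a,s').
\end{equation}

\section{Distributional Reach-avoidance Problems}\label{sec:problem}

Fix an MDP $\M$ and arbitrary sets $\Init,T,H\subseteq\Delta(S)$. A policy \emph{wins from $\mu_0$ at time $k\ge0$} if its stream has $\mu_k\in T$ and $\mu_0,\dots,\mu_{k-1}\in H$. It \emph{wins on} $X\subseteq\Delta(S)$ if it wins from each element of $X$ at some time. The three variants of $(T,H)$-reach-avoidance differ only in the set on which the policy must win:
\begin{compactitem}
\item \emph{unit}: $X=\{\mu_0\}$ for a given $\mu_0\in\Init$;
\item \emph{existential}: $X=\{\mu_0\}$ for some $\mu_0\in\Init$;
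\item \emph{universal}: $X=\Init$.
\end{compactitem}
We allow a policy to depend on $\mu_0$. This is implicit in letting it consult the current distribution, and the policy built in \cite[Appendix~A]{ACMZ24} has the same dependence.

\section{Proving Reach-avoidance by Shortest Routes}\label{sec:cert}

We state policy sufficiency first and the certificate theorem second. Both are proved in Appendix~\ref{app:main}.

\para{Distributionally memoryless policies.}
A \emph{distributionally memoryless policy} is a map $\pi$ from distributions to rules. At time $i$ it applies the rule $\pi(\mu_i)$. Its stream therefore satisfies $\mu_{i+1}=\M^\pi(\mu_i)$, where $\M^\pi(\mu):=\M^{\pi(\mu)}(\mu)$. Memoryless policies are the constant maps.

This is the definition of \cite[Section~4.1]{ACMZ23}, and it is how the notion is used in the proofs and templates of \cite{ACMZ24}. The wording in terms of paths in \cite[Section~4]{ACMZ24} is too restrictive if read literally (Appendix~\ref{app:def}).

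\begin{theorem}[Policy sufficiency]\label{thm:policy}
There is a distributionally memoryless policy $\pi^*$, depending only on $\M$, $T$ and $H$, such that whenever some policy wins from $\mu_0$ at time $k$, the policy $\pi^*$ wins from $\mu_0$ at time at most $k$.

In particular, unit/existential/universal $(T,H)$-reach-avoidance holds under some policy if and only if it holds under a distributionally memoryless one.
\end{theorem}

\para{Certificates.}
A certificate consists of a set that confines the stream until it reaches $T$ and a function that bounds the time remaining.

\begin{definition}\label{def:cert}
Let $\pi$ be distributionally memoryless and $X\subseteq\Delta(S)$. A \emph{certificate for $\pi$ on $X$} is a function $R:\Delta(S)\to\mathbb{R}$ together with a set $I\subseteq\Delta(S)$ such that
\begin{compactenum}
\item $X\subseteq I$;
\item $\M^\pi(\mu)\in I$ for all $\mu\in I\setminus T$;
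\item $I\setminus T\subseteq H$;
\item $R(\mu)\ge0$ for all $\mu\in I$;
\item $R(\mu)\ge R(\M^\pi(\mu))+1$ for all $\mu\in I\setminus T$.
\end{compactenum}
\end{definition}

In \cite{ACMZ24}, condition~3 reads $I\subseteq H$. The two forms agree when $T\subseteq H$. Otherwise the original form can be incomplete, because a winning stream need not be safe at the moment it reaches $T$ (Appendix~\ref{app:def}). Nothing is lost by the change. The original certificates are exactly those of Definition~\ref{def:cert} for the target $T\cap H$, so our theorems cover them as well.

The idea behind both theorems is that deleting the first step of a safe route to $T$ leaves a safe route to $T$. The distributions that have a route thus form an invariant, and the length of a shortest route is a ranking function, provided that the policy takes the first step of a shortest route. For Theorem~\ref{thm:policy} we define the policy to do so. For Theorem~\ref{thm:cert} we admit only routes that follow the given policy, so it does so automatically.

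\begin{theorem}[Sound and complete certificates]\label{thm:cert}
A distributionally memoryless policy $\pi$ wins on $X\subseteq\Delta(S)$ if and only if it has a certificate on $X$.

In particular, unit, existential and universal $(T,H)$-reach-avoidance hold under $\pi$ if and only if $\pi$ has a certificate on $\{\mu_0\}$, on $\{\mu_0\}$ for some $\mu_0\in\Init$, and on $\Init$, respectively.
\end{theorem}

\section{Algorithm for Memoryless Policies}\label{sec:algo}

We now search for a memoryless policy with an \emph{affine} certificate. This means that $R$ is affine and that $I$ is cut out of $\Delta(S)$ by non-strict affine inequalities $b_1\ge0,\dots,b_{N_I}\ge0$. We describe the existential problem first.

We keep the three steps of \cite[Section~5]{ACMZ24}, with two changes. First, our constraints transcribe Definition~\ref{def:cert}; the constraints $\Phi_1,\Phi_2,\Phi_5$ displayed there depart from conditions~1, 2 and~5 by a quantifier, a premise and a sign. Second, we express every quantified condition as the absence of a counterexample. The original translation uses a form of Farkas' lemma that requires a satisfiable premise, and a compactness argument for strict inequalities in $H$. We need neither.

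\para{Input.}
The input is $\M$, the template size $N_I$ in unary, and sets $\Init,T,H$ cut out of $\Delta(S)$ by finitely many strict or non-strict affine inequalities. All numbers are rational.

\para{Step 1 -- Templates.}
The unknowns are the entries of an initial distribution $m$, the entries of a rule $p$, and the coefficients of $R,b_1,\dots,b_{N_I}$.

\para{Step 2 -- Constraints.}
The \emph{direct constraints} say that $m\in\Init$, that $b_j(m)\ge0$ for all $j$, and that $p$ is a rule. For $x\in\mathbb{R}^n$, let $\step(x)$ be given by \eqref{eq:step} with $\mu=x$ and $d=p$. Let $I(x)$ consist of the inequalities defining $\Delta(S)$ and all $b_j(x)\ge0$. We require that none of the following systems of affine inequalities has a solution $x$:
\begin{equation}\label{eq:systems}
\begin{aligned}
&I(x)\wedge\neg t(x)\wedge b_j(\step(x))<0, &&\text{(condition 2)}\\
&I(x)\wedge\neg t(x)\wedge\neg h(x), &&\text{(condition 3)}\\
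&I(x)\wedge R(x)<0, &&\text{(condition 4)}\\
&I(x)\wedge\neg t(x)\wedge R(x)<R(\step(x))+1. &&\text{(condition 5)}
\end{aligned}
\end{equation}
Here $1\le j\le N_I$, and $t$ and $h$ range over the inequalities of $T$ and $H$.

\para{Step 3 -- Solving.}
Each system is unsolvable exactly when a non-negative combination of its inequalities is contradictory (Lemma~\ref{lem:motzkin} in Appendix~\ref{app:qe}). We replace each requirement by this criterion, with the multipliers as new unknowns. The result is one existential sentence over the reals. The algorithm decides it and, if it is true, returns a solution.

\begin{theorem}\label{thm:algo}
For inputs as above, the following hold.

\emph{Soundness}: Any policy returned wins from the returned distribution $m\in\Init$, and the returned pair $(R,I)$ is a certificate for it on $\{m\}$.

\emph{Relative completeness}: If a memoryless policy has an affine certificate on $\{\mu_0\}$ for some $\mu_0\in\Init$, then for some $N_I$ the sentence is true, and these objects form part of a solution.

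\emph{Complexity}: The sentence is constructed in polynomial time and decided in polynomial space.
\end{theorem}

The proof is in Appendix~\ref{app:algo}. As in the original proof, the space bound is the bound for the satisfiability query.

\para{Extension to the other problems.}
For the unit problem, fix $m$. For the universal problem, delete $m$ and add to \eqref{eq:systems} the systems $x\in\Init\wedge b_j(x)<0$, whose solutions are the violations of condition~1. To verify a given memoryless policy, fix $p$. The same proof applies in each case.

\section{Conclusion}

Policy sufficiency and certificate completeness are the two extreme cases of one statement about shortest routes, in which either every rule or a single rule is allowed at each distribution. The construction also gives one policy that is fastest from all winning distributions at once. It proves existence only and does not decide which distributions are winning. We have not revisited the incomplete algorithm for general policies in \cite[Section~6]{ACMZ24}.

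\appendix
\begin{center}\Large Appendix\end{center}

\section{Proof of Theorems~\ref{thm:policy} and~\ref{thm:cert}}\label{app:main}

Let $D$ assign to each distribution $\mu$ a non-empty set $D(\mu)$ of allowed rules. A \emph{route} from $\nu_0$ of length $k\ge0$ is a sequence $\nu_0,d_0,\nu_1,\dots,d_{k-1},\nu_k$ with $\nu_k\in T$ and
\[
\nu_i\in H,\qquad d_i\in D(\nu_i),\qquad \nu_{i+1}=\M^{d_i}(\nu_i)\qquad\text{for all } i<k.
\]
Let $W_D$ be the set of distributions from which there is a route.

\begin{lemma}\label{lem:route}
Some distributionally memoryless policy $\pi$ with $\pi(\mu)\in D(\mu)$ for all $\mu$ has a certificate $(R,W_D)$ on $W_D$, where $R(\mu)$ is the length of a shortest route from $\mu$ (and $0$ outside $W_D$).
\end{lemma}

\begin{proof}
Conditions~1 and~4 are immediate. For each $\mu\in W_D\setminus T$, choose a shortest route from $\mu$. Its length is positive, so $\mu\in H$, which is condition~3. Let $\pi(\mu)$ be its first rule. The rest of it is a route from $\M^\pi(\mu)$ of length $R(\mu)-1$, which gives conditions~2 and~5. For all other $\mu$, take any $\pi(\mu)\in D(\mu)$.
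\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $(R,I)$ be a certificate for $\pi$ on $X$, and consider the stream from $\mu_0\in X$. If $\mu_0,\dots,\mu_{i-1}\notin T$, then induction with conditions~1, 2, 4 and~5 gives
\[
\mu_i\in I\qquad\text{and}\qquad 0\le R(\mu_i)\le R(\mu_0)-i.
\]
So the stream first enters $T$ at a time at most $R(\mu_0)$, and before that it lies in $I\setminus T\subseteq H$.

Conversely, let $\pi$ win on $X$, and put $D(\mu)=\{\pi(\mu)\}$. The winning streams give routes, so $X\subseteq W_D$. The policy certified by Lemma~\ref{lem:route} can only be $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Let $D$ allow all rules everywhere, and take $\pi^*$ and $R$ from Lemma~\ref{lem:route}. Suppose that some policy wins from $\mu_0$ at time $k$, with path measure $\Prb$ and stream $(\mu_i)$. Define rules by $d_i(s)(a)=\Prb[\alpha_i=a\mid\sigma_i=s]$, with $d_i(s)$ arbitrary if $\mu_i(s)=0$. Then
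\[
\mu_{i+1}(s')=\sum_{s,a}\Prb[\sigma_i=s,\ \alpha_i=a]\;\delta(s,a,s')=\M^{d_i}(\mu_i)(s').
\]
Hence $\mu_0,d_0,\dots,\mu_k$ is a route, so $\mu_0\in W_D$ and $R(\mu_0)\le k$. By the first half of the preceding proof, $\pi^*$ wins from $\mu_0$ at time at most $k$. Thus $\pi^*$ wins on every set on which some policy wins. The converse implication in the theorem is trivial.
\end{proof}

\section{Quantifier Elimination in Section~\ref{sec:algo}}\label{app:qe}

The following is Motzkin's transposition theorem \cite[Corollary~7.1k]{Schrijver86}. We include its standard proof by Fourier--Motzkin elimination.

\begin{lemma}\label{lem:motzkin}
Let $f_1,\dots,f_\ell$ be affine functions on $\mathbb{R}^n$ and $J\subseteq\{1,\dots,\ell\}$. The system $f_j>0$ $(j\in J)$, $f_j\ge0$ $(j\notin J)$ has no solution if and only if there are $y_0,\dots,y_\ell\ge0$ with
\[
y_0+\sum_{j=1}^{\ell}y_jf_j\equiv0\qquad\text{and}\qquad y_0+\sum_{j\in J}y_j>0.
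\]
\end{lemma}

\begin{proof}
Given such multipliers, the function $y_0+\sum_jy_jf_j$ would be positive at any solution, so there is none.

For the converse, use induction on $n$. If $n=0$, some constant $f_j$ violates its inequality. Take $y_j=1$, $y_0=-f_j$ and all other multipliers zero.

If $n>0$, rescale by positive factors so that every coefficient of $x_n$ is $0$, $1$ or $-1$. Form a system without $x_n$ from the inequalities with coefficient $0$ and the sums of all pairs with coefficients $1$ and $-1$, a sum being strict if either summand is. The sums say that each lower bound on $x_n$ is at most each upper bound, and is smaller if either bound is strict. There are finitely many bounds, so any solution of the new system extends to one of the old. The new system is therefore unsolvable, and it has multipliers by induction. Expanding the sums gives multipliers for the old system, since positive weight on a strict sum puts positive weight on a strict summand.
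\end{proof}

In Step~3, the identity in the lemma is written as $n+1$ equations between coefficients.

\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

The solver is the only external ingredient. Solvability over $\mathbb{R}$ of a system of polynomial equations and inequalities with rational coefficients is decidable in polynomial space \cite{Canny88}. If the system is solvable, a solution with real algebraic coordinates can be computed \cite{BPR06}.

\begin{proof}
Fix values of the unknowns of Step~1 that satisfy the direct constraints, so that condition~1 holds for $X=\{m\}$. Since $p$ is a rule, $\step$ agrees with $\M^p$ on $\Delta(S)$ and maps $\Delta(S)$ into itself. A distribution lies outside $T$ exactly when it violates some inequality $t$. The solutions of the systems \eqref{eq:systems} are therefore exactly the violations of conditions~2--5. By Lemma~\ref{lem:motzkin}, the chosen values extend to a solution of the final sentence if and only if $(R,I)$ is a certificate for $p$ on $\{m\}$.

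Soundness now follows from Theorem~\ref{thm:cert}. Relative completeness follows by taking $N_I$ to be the number of inequalities in the given invariant.

If $T$ and $H$ have $N_T$ and $N_H$ inequalities, then \eqref{eq:systems} comprises $1+N_T(N_I+N_H+1)$ systems. Each has at most $n+N_I+4$ inequalities, whose coefficients are polynomials of degree at most two in the unknowns. The sentence thus has degree at most three and is written down in polynomial time, so it is decided in polynomial space.
\end{proof}

\section{Why the Two Corrections Are Needed}\label{app:def}

The proofs above do not use this appendix.

\para{Safety at the target.}
Consider a Markov chain in which $u$ leads to an absorbing state $v$. Let $\mu_0=(1,0)$, $H=\{(1,0)\}$ and $T=\{(0,1)\}$. Reach-avoidance holds at time~$1$. Conditions~1 and~2 force $(0,1)\in I$, so no certificate has $I\subseteq H$. Completeness therefore fails with the original form of condition~3.

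\para{Policies defined on paths.}
Read literally, \cite[Section~4]{ACMZ24} asks for a single map on paths that, for \emph{every} $\mu_0$, acts alike on paths of lengths $i$ and $j$ whenever $\mu_i=\mu_j$. Even if we compare only paths with the same last state, this forces the policy to be memoryless. Indeed, the case $i=j$ shows that it applies a fixed sequence of rules $d_0,d_1,\dots$. For $j\ge1$, the stochastic matrix of the first $j$ steps has a stationary distribution. Starting there gives $\mu_j=\mu_0$, so the policy acts as $d_0$ at time $j$.

Memoryless policies do not suffice. Take states $u,v,w$, where $u$ can stay or move to $v$, the state $v$ leads to $w$, and $w$ is absorbing. Let $\mu_0=(1,0,0)$, $H=\Delta(S)$ and $T=\{(0,\frac12,\frac12)\}$. Moving first with probability $\frac12$ and then with probability $1$ wins at time~$2$. A memoryless policy that moves with probability $q$ leaves mass $(1-q)^i$ at $u$ at time $i$. To win it needs $q=1$, but then its stream contains only point masses. Policy sufficiency therefore fails under the literal reading.

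\end{document}
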